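# A SHORT PROOF OF FINITE CONVERGENCE FOR HAN'S METHOD FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han proved in 1980 that his method for solving $Ax \le b$ in the least-squares sense terminates, in exact arithmetic, for every real $A$ and $b$ and every starting point. We give a short proof of this theorem. Each iteration reaches a solution, enlarges the set of active and violated inequalities, or lowers the objective function by at least a fixed positive amount. The proof uses no convergent sequences and no theory of polyhedra, and it does not presuppose that a solution exists. It also gives a bound on the number of iterations in terms of $A$, $b$ and the starting point.

AMS (MOS) Subject Classification: 65F10, 65F20

Key Words: Linear inequalities, Least squares, Finite termination

## SIGNIFICANCE AND EXPLANATION

Han's method treats the inequalities that are currently active or violated as equations, solves these by least squares, and searches along the resulting line. The original proof of termination first establishes that the residuals converge and then studies the method near their limit. We show that both steps can be dropped. It is enough to look at the signs in finitely many vectors, which are fixed by the data before the method starts.

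## 1. INTRODUCTION

Let $A$ be a real $m \times n$ matrix and $b$ an $m$-vector. A least-squares solution of the possibly inconsistent system $Ax \le b$ is a minimizer of

$$f(x) := \tfrac12 \|(Ax-b)_+\|^2, \tag{1.1}$$

where $\|\cdot\|$ is the 2-norm and $u_+$ has components $\max\{u_i,0\}$. Han [3] introduced a Newton-type method for this problem. His main result [3, Theorem 4.10] is that it finds a solution after finitely many iterations, with no assumption on rank, degeneracy or the starting point. Our purpose is to prove the same statement more simply.

The proof in [3] has four stages.

1. A solution exists, by an attainment theorem of convex analysis, and the optimal residual $z^*$ is unique.
2. A descent estimate shows that the gradients at the iterates tend to zero.
3. The residuals converge to $z^*$, and near $z^*$ a full step keeps every active or violated inequality active or violated. This takes a compactness argument and two applications of a quoted lemma on limits of consistent linear systems.
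4. Once full steps have this property, the set of such inequalities grows until the method stops.

We remove the first and third stages and keep only one inequality from the second. The property needed in the fourth stage says that the residual of a certain equality least-squares problem is nonnegative, and this residual depends on the index set alone. When it has a negative component, that component forces a definite decrease of $f$. This can happen only finitely often, because $f \ge 0$.

The remaining ingredients are known. Our Lemma 4.1 is essentially Lemma 4.9 of [3], with a shorter proof. The descent estimate in Lemma 4.2 is standard; compare [3, Theorem 4.4] and [2, Lemma 2]. Counting the steps in which an index set moves monotonically is familiar from active-set methods such as the nonnegative least-squares algorithm in [4].

Among later works, Bramley and Winnicka [1] modify the method to use QR factorization with column pivoting, and Pınar [6] proves finite termination of a modified Newton algorithm for the same problem. Mangasarian [5] proves finite termination of a Newton method for a strongly convex piecewise quadratic function, a hypothesis that $f$ need not satisfy. We know of no proof for the original method simpler than the one in [3], and that is the proof with which we compare ours. We have not made a line-by-line comparison with the proofs for the variants.

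Section 2 fixes notation and Section 3 describes the method. The theorem is proved in Section 4, and Section 5 records some consequences of the proof. No result from the papers cited above is used.

## 2. THE PROBLEM

The function $t \mapsto \frac12 (t_+)^2$ is convex and has derivative $t_+$. Hence $f$ is convex and differentiable, and $x$ is a least-squares solution if and only if

$$\nabla f(x) = A^T(Ax-b)_+ = 0. \tag{2.1}$$

For a nonempty set $I \subseteq \{1,\dots,m\}$, let $A_I$ and $b_I$ consist of the rows of $A$ and $b$ indexed by $I$. We write $A_I^+$ for the pseudo-inverse of $A_I$, so that $A_IA_I^+$ is the orthogonal projector onto the range of $A_I$. The vector

$$p^I := A_IA_I^+b_I - b_I$$

is the least-squares residual of the equations $A_Iy=b_I$. It is orthogonal to the range of $A_I$, that is,

$$A_I^Tp^I = 0. \tag{2.2}$$

There are only finitely many vectors $p^I$.

## 3. THE METHOD

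At the current point $x$, put

$$r := Ax-b, \qquad I = I(x) := \{i \mid r_i \ge 0\}.$$

The method stops if (2.1) holds. Otherwise $I$ is nonempty, and one iteration consists of computing

$$d := -A_I^+r_I, \qquad \bar x := x+\bar\lambda d, \tag{3.1}$$

where $\bar\lambda$ is the smallest minimizer of $\theta(t) := f(x+td)$. All operations are exact.

Let $s := Ad$, so that $\theta(t)=\frac12\|(r+ts)_+\|^2$. Since $s_I = -A_IA_I^+(A_Ix-b_I) = -A_Ix + A_IA_I^+b_I$, we have

$$r_I+s_I = p^I. \tag{3.2}$$

By (2.2), $s_I^Tp^I = d^TA_I^Tp^I=0$, and therefore

$$\theta'(0) = s^Tr_+ = s_I^Tr_I = -\|s_I\|^2. \tag{3.3}$$

Here $s_I \ne 0$, for otherwise $\nabla f(x)=A_I^Tr_I=A_I^Tp^I=0$.

The stepsize is well defined. Indeed, $\theta$ is nonnegative, and it is a polynomial of degree at most two on each of finitely many closed intervals covering the line. Hence it attains its minimum. By convexity and (3.3), its minimizers form a closed set of positive numbers.

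## 4. FINITE CONVERGENCE

We say that an iteration is of the *first kind* if $p^I \ge 0$, and of the *second kind* otherwise. There is one lemma for each kind.

**LEMMA 4.1** If $p^I\ge 0$, then $\bar x$ is a least-squares solution or $I(\bar x)\supsetneq I$.

**PROOF.** For $0\le t\le 1$, (3.2) gives

$$r_I+ts_I = (1-t)r_I+tp^I \ge 0. \tag{4.1}$$

For these $t$, it follows from (3.3) that

$$\theta'(t) = s^T(r+ts)_+ = -(1-t)\|s_I\|^2+\sum_{j\notin I}s_j(r_j+ts_j)_+. \tag{4.2}$$

Because $r_j<0$ for $j\notin I$, the $j$-th term of the sum is positive when $r_j+ts_j>0$ and is zero otherwise.

Suppose $\bar\lambda<1$. Then $I(\bar x)\supseteq I$ by (4.1). Since $\theta'(\bar\lambda)=0$ and $s_I\neq0$, some term of the sum is positive at $t=\bar\lambda$. Its index belongs to $I(\bar x)$ but not to $I$.

Suppose $\bar\lambda\ge1$. Then $\theta'(1)\le0$ by convexity, so (4.2) gives $r_j+s_j\le 0$ for all $j\notin I$. Hence $\nabla f(x+d)=A_I^Tp^I=0$. Thus $x+d$ minimizes $f$, and so does $\bar x$, because $f(\bar x)\le f(x+d)$. □

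**LEMMA 4.2** If $p^I_i<0$ for some $i\in I$, then

$$f(x)-f(\bar x)\ \ge\ \frac{|p^I_i|^4}{2\|s\|^2}.$$

**PROOF.** The componentwise inequality $u\le v$ implies $\|u_+\|\le\|v\|$. Taking $u=r+ts$ and $v=r_++ts$ and using (3.3), we get, for every $t$,

$$2f(\bar x)\le 2\theta(t)\le\|r_++ts\|^2 = 2f(x)-2t\|s_I\|^2+t^2\|s\|^2 .$$

The choice $t=\|s_I\|^2/\|s\|^2$ gives $f(x)-f(\bar x)\ge \|s_I\|^4/(2\|s\|^2)$. Finally, $s_i=p^I_i-r_i\le p^I_i<0$, so $\|s_I\|\ge|p_i^I|$. □

Let $\delta>0$ be the smallest absolute value of a negative component of any of the vectors $p^I$, with $\delta:=1$ if there is no such component. For a starting point $x^0$, put

$$\kappa:=\max_{I\ne\emptyset}\|AA_I^+\|, \qquad \rho:=\|(Ax^0-b)_+\|.$$

**THEOREM 4.3** Let $A$, $b$ and $x^0$ be arbitrary. Started at $x^0$, the method (3.1) stops at a least-squares solution of $Ax\le b$ after finitely many iterations. Their number is at most $m(1+\kappa^2\rho^4/\delta^4)$.

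**PROOF.** We may assume that $x^0$ is not a solution, so that $\kappa\rho>0$. The values of $f$ never increase. Hence at every iteration $\|r_I\|=\|r_+\|\le\rho$, and

$$\|s\|=\|AA_I^+r_I\|\le\kappa\rho. \tag{4.3}$$

By Lemma 4.2, an iteration of the second kind lowers $f$ by at least $\delta^4/(2\kappa^2\rho^2)$. Since $f\ge0$ and $f(x^0)=\rho^2/2$, the number $q$ of such iterations is at most $\kappa^2\rho^4/\delta^4$.

A nonempty subset of $\{1,\dots,m\}$ cannot be strictly enlarged $m$ times. By Lemma 4.1, therefore, any $m$ consecutive iterations of the first kind end at a solution. So every block of $m$ consecutive iterations either ends at a solution or contains an iteration of the second kind, and the method stops within $m(q+1)$ iterations. □

## 5. REMARKS

The existence of a least-squares solution, which is an input to the proof in [3], is here a consequence of Theorem 4.3.

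The proof never uses that $\bar\lambda$ is the smallest minimizer of $\theta$, and any minimizer will do. Moreover, every $d$ minimizing $\|r_I+A_Id\|$ satisfies (3.2), so the particular choice (3.1) matters only in (4.3). Finite termination therefore holds for any choice of such least-squares directions for which the vectors $Ad$ remain bounded during the run.

This covers, for example, basic solutions, which are supported on a maximal linearly independent set of columns of $A_I$. They have the form $d=-Gr_I$, where $G$ ranges over a finite set of matrices, and (4.3) holds with $\kappa=\max\|AG\|$. In exact arithmetic, QR factorization with column pivoting, the factorization proposed in [1], yields directions of this form.

If $b$ lies in the range of $A$, in particular if $b=0$, then every $p^I$ vanishes. In that case $q=0$, and the method stops within $m$ iterations from any starting point. In general $\kappa$ can be large and $\delta$ small, and we make no claim of a polynomial bound.
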